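# Estimating the risk-neutral jump measure of latent factors from a large cross-section of high-frequency stock prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that a large cross-section of high-frequency stock prices on a fixed time interval identifies the risk-neutral jump measure of latent systematic factors, without option data. We assume an approximate factor model for log-prices, absence of arbitrage with a bounded Sharpe ratio, exponential moments for the factor jumps, and loadings that fill an open set and can be estimated from past prices. Volatilities and jump intensities may be stochastic, and jump activity is unrestricted. If the diffusive covariance of the factors is nondegenerate, no jump has to occur in the sample. With $N$ assets, $M$ observations, $\delta=\min(N,M)$, constant loadings and bounded jumps, we estimate the risk-neutral cumulants at rate $\delta^{-1/2+o(1)}$ and the jump measure at rate $\log\log\delta/\log\delta$. For risk-neutral Lévy factors with a diffusive part, we estimate the state-price density at rate $\delta^{-1/4+o(1)}$. When $N=O(M)$, these rates are minimax optimal up to the $o(1)$ terms. The physical jump measure cannot be estimated consistently from the same data.

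**Keywords:** Systematic jump risk, Risk-neutral measure, State-price density, High-frequency data, Approximate factor model, Minimax rates

**JEL classification:** C14, C38, C55, C58, G12

## 1 Introduction

High-frequency prices of many assets reveal the structure of systematic risk within a short sample. Pelger (2015) shows that latent continuous and jump factors can be estimated on a fixed time interval when the number of assets $N$ and the number of observations $M$ are both large. He closes with the question of how these factors are priced. A fixed interval seems unsuited to this question. For finitely many assets it identifies neither expected returns nor the intensity of large jumps, however often prices are sampled (Merton (1980), Aït-Sahalia and Jacod (2014)). The pricing of jump risk is therefore studied with long samples or with options.

This paper shows that the same fixed-horizon panel identifies the risk-neutral jump measure of the factors. This measure gives the price of insurance against systematic jumps of every size, including sizes that never occur in the sample.

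The mechanism is as follows. If log-prices are linear in the factors, a factor jump $z$ changes the price of a stock with loading $\lambda$ by the fraction $\mathrm e^{\lambda^\top z}-1$. Absence of arbitrage forces the drift of the stock to offset the risk-neutral expectation of this change. A diversified portfolio of stocks with loading $\lambda$ therefore has log-value
$$\lambda^\top F^Q_t-\Psi_t(\lambda),$$
where $F^Q$ is the risk-neutral martingale part of the factors and $\Psi$ is their risk-neutral cumulant function. The noise that prevents the estimation of drifts lies entirely in the first term, which is linear in $\lambda$. The curvature in $\lambda$ is free of this noise, and it is a Laplace transform that determines the risk-neutral jump measure. Jump compensators enter Theorem 2 of Pelger (2015) as a finite variation bias. Here they are the signal.

We work in an approximate factor model with a bounded Sharpe ratio, exponential moments for the factor jumps, and dispersed loadings that can be estimated from past prices. There are four results.

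1. The risk-neutral jump measure can be estimated consistently. This holds for any jump activity, for stochastic volatilities and intensities with no smoothness, and for constant loadings or loadings of Brownian regularity.
2. With constant loadings and bounded jumps, the measure is estimated at rate $\log\log\delta/\log\delta$, where $\delta=\min(N,M)$. If the risk-neutral characteristics are also deterministic and there is a diffusive part, the state-price density is estimated in $L^1$ at the polynomial rate $\delta^{-1/4+o(1)}$.
3. These rates cannot be improved when $N=O(M)$, even if factors and loadings are observed. The physical jump measure is not consistently estimable at all.
4. Under additional conditions, second differences of $\Psi$ satisfy a feasible central limit theorem, with a bias controlled by the Sharpe ratio. It does not require cross-sectional independence of the residuals.

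The identification uses the linearity of log-prices in the factors in an essential way. Section 7 discusses this and the other restrictions.

The link between expected returns and cumulant functions is known; see Brody, Hughston and Mackie (2012) and Martin (2013). The closest paper is Kyle and Todorov (2023). They use leveraged exchange-traded funds, which have constant betas on a single observed factor, to measure the difference between physical and risk-neutral cumulants. Bouzianis and Hughston (2019) determine a Lévy exponent from the prices of power payoffs. A continuum of exponential exposures also underlies the uniqueness of martingale measures in bond markets with jumps (Björk et al. (1997), Eberlein, Jacod and Raible (2005)). Our contribution is to show that one short path of noisy stock prices with latent factors determines the whole measure, and to find the optimal rates. We are not aware of earlier results of this kind.

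Nonparametric estimators of risk-neutral distributions and jump measures use options (Breeden and Litzenberger (1978), Belomestny and Reiß (2006), Bollerslev and Todorov (2011), Qin and Todorov (2019)). Kelly and Jiang (2014) and Almeida et al. (2017) build tail risk indices from stock returns. Aït-Sahalia, Jacod and Xiu (2020) estimate continuous and jump risk premia over a growing horizon, and Raponi, Robotti and Zaffaroni (2020) estimate ex-post premia over a fixed one. Our regressions go back to Fama and MacBeth (1973), who included a squared beta; see also Cattaneo, Crump and Wang (2022). The rate proofs adapt polynomial extrapolation (Demanet and Townsend (2019)) and moment matching (Kong and Valiant (2017), Wu and Yang (2020)).

Section 2 presents the model and Section 3 the estimators. Section 4 contains the assumptions and consistency results, Section 5 the optimal rates and Section 6 the distribution theory. Section 7 discusses the scope of the results and Section 8 concludes. The proofs are in the appendices.

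## 2 Model Setup

We observe $N$ discounted prices $S_i=\exp(X_i)$ at the times $t_j=j/M$, $j=-M,\dots,M$. The unit of time is arbitrary but fixed. We call $[-1,0]$ the formation period and $[0,1]$ the estimation period. Write $I_j=(t_{j-1},t_j]$ and $\Delta_jU=U(t_j)-U(t_{j-1})$. On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),P)$ the log-prices follow
$$dX_i(t)=b_i(t)\,dt+\Lambda_i(t)^\top dF(t)+de_i(t),\qquad i=1,\dots,N .$$
The factors $F$ and the residuals $e_i$ are martingales. The number of factors $K$ is fixed and known, and nothing on the right side is observed. The continuous part $F^c$ has spot covariance $c_t$. The jump measure $\mu$ of $F$ has compensator $\nu_t(dz)dt$.

Under a risk-neutral measure $Q$ the compensator becomes $\nu^Q_t(dz)dt$. With $\chi_\lambda(z)=\mathrm e^{\lambda^\top z}-1-\lambda^\top z$ and $\Sigma_t=\int_0^tc_s\,ds$, the risk-neutral cumulant function is
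$$\Psi_t(\lambda)=\tfrac12\lambda^\top\Sigma_t\lambda+\int_0^t\!\!\int\chi_\lambda(z)\,\nu^Q_s(dz)\,ds .$$
To allow for infinite activity we weight jumps by their squared size. Let $\kappa$ be the measure that equals $\|z\|^2\int_0^1\nu^Q_s(dz)\,ds$ away from zero and has mass $\operatorname{tr}\Sigma_1$ at zero. Then
$$\operatorname{tr}\nabla^2\Psi_1(\lambda)=\int\mathrm e^{\lambda^\top z}\,\kappa(dz).\tag{1}$$
Like the quadratic covariation, $\Psi$ and $\kappa$ are in general random.

All limits are taken as $\delta=\min(N,M)\to\infty$. The model may change with $N$ and $M$, but the constants in the assumptions may not. We write $O_p^*(x)$ for $O_p(x\log^C\delta)$ with some constant $C$. The norm $\|\cdot\|$ is the Euclidean or spectral norm.

## 3 Estimation Approach

Set $k=\lceil\log^2\delta\rceil$. The degree of a polynomial is its total degree, and cubes are parallel to the axes.

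**Step 1: Loadings.** For $j=1,\dots,M$ compute estimates $\hat\Lambda_{j,i}$ from the prices up to time $t_{j-1}$. Divide any cube in $\mathbb R^K$ into $k^{3K}$ congruent cells. Call the cube *populated at $j$* if each cell contains at least $Nk^{-3K-1}$ of the estimates $\hat\Lambda_{j,i}$. At time $0$ select a cube $D$, and let $\mathcal G$ be the set of its cell centers. Section 4.2 gives two implementations of this step.

**Step 2: Cross-sectional regressions.** If $D$ is populated at $j$, regress the simple returns $r_{j,i}=\exp(\Delta_jX_i)-1$ on all monomials in $\hat\Lambda_{j,i}$ of degree at most $k$. Use only the assets with $\hat\Lambda_{j,i}\in D$. Denote the fitted polynomial by $\hat r_j(\lambda)$, and set $\hat r_j=0$ if $D$ is not populated at $j$. Define
$$\hat\ell_t(\lambda)=\sum_{0<t_j\le t}\log\big(1+\hat r_j(\lambda)\big),$$
with undefined terms set to zero. The fitted value $\hat r_j(\lambda)$ is the return of a portfolio formed at $t_{j-1}$, so $\hat\ell_t(\lambda)$ is the log-value of a self-financing strategy.

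**Step 3: Cumulant function.** For $2\le n\le k$, fit a polynomial of degree at most $n$ to $-\hat\ell_t$ by least squares on $\mathcal G$. Deleting its constant and linear terms gives $\hat\Psi^{(n)}_t$.

**Step 4: Jump measure.** In view of (1), let $\hat\kappa$ be a nonnegative measure that minimizes, up to an error $1/\delta$,
$$\sup_{\lambda\in D}\Big|\int\mathrm e^{\lambda^\top z}\hat\kappa(dz)-\operatorname{tr}\nabla^2\hat\Psi^{(k)}_1(\lambda)\Big| .$$

No step classifies increments as jumps or continuous moves.

## 4 Consistency Results

### 4.1 Assumptions on Prices

**Assumption 1. Approximate factor structure.** *There are constants $C,a>0$ such that the following hold on $[-1,1]$.*

1. *The loadings are predictable and take values in a convex set $B$ with $0\in B\subset\{\|\lambda\|\le C\}$.*
2. *The factors satisfy*
$$\|c_t\|+\sup_{\lambda\in B}\int\|z\|^2\,\mathrm e^{2\lambda^\top z+a\|z\|}\,\nu_t(dz)\le C .$$
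3. *The residuals satisfy $[F,e_i]=0$ and $|\Delta e_i|\le C$. Let $\varepsilon_i$ be the martingale with the same continuous part as $e_i$ and with jumps $\exp(\Delta e_i)-1$. The $N\times N$ matrices $d\langle e,e\rangle_t/dt$ and $d\langle\varepsilon,\varepsilon\rangle_t/dt$ exist as densities and have norm at most $C$.*

Part 3 is the bounded eigenvalue condition of Chamberlain and Rothschild (1983) and Pelger (2015), imposed on both log and simple residual returns. Volatilities and intensities may depend on past prices in any way.

**Assumption 2. No arbitrage with a bounded Sharpe ratio.** *There is a martingale $L$ with $\Delta L>-1$ and $d\langle L\rangle_t\le\bar s^2dt$, for a constant $\bar s$, such that $\mathcal E(L)S_i$ is a local martingale for every $i$.*

The stochastic exponential $\mathcal E(L)$ is the density process of $Q$, and $\bar s$ bounds the instantaneous Sharpe ratio of every portfolio. As in Ross (1976), idiosyncratic risk may be priced. For finite $N$ the measure $Q$ is typically not unique. Our results hold for every $Q$ that satisfies Assumption 2. For a locally square integrable martingale $U$ we write
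$$U^Q=U-\langle L,U\rangle ,$$
which is a local martingale under $Q$. We normalize $F^Q_0=0$.

### 4.2 Estimating the Loadings

Latent factors are identified only up to an invertible matrix, and we let Step 1 fix the coordinates. Suppose it estimates $H^\top\Lambda_i$ for an $\mathcal F_0$-measurable matrix $H$ with $\|H\|+\|H^{-1}\|\le C$. We then replace $(\Lambda_i,F,B)$ by $(H^\top\Lambda_i,H^{-1}F,H^\top B)$. This preserves Assumptions 1 and 2 on $[0,1]$, with new constants.

**Assumption 3. First step of order $\gamma\in(0,\frac12]$.** *The estimates $\hat\Lambda_{j,i}$ are $\mathcal F_{t_{j-1}}$-measurable and $D$ is $\mathcal F_0$-measurable. With probability tending to one, $D\subset B$ and the side of $D$ is at least $1/C$. Moreover*
$$A:=\sum_{j=1}^M\int_{I_j}\Big(\frac1N\sum_{i=1}^N\big(\|\hat\Lambda_{j,i}-\Lambda_i(t)\|^2\wedge1\big)+\mathbb 1\{D\text{ not populated at }j\}\Big)dt=O_p^*(\delta^{-2\gamma}).$$

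We verify this assumption when the loadings fill an open set.

**Assumption 4. Dispersed loadings.** *There is a ball $B_0\subset B$ of radius $1/C$ such that, for all $t\in[0,1]$, every ball in $B_0$ of radius $r\ge(\log N)^{-7}$ contains at least $Nr^K/C$ of the loadings $\Lambda_i(t)$.*

For example, this holds with probability tending to one for constant loadings drawn independently from a density that is bounded below on $B_0$.

**Proposition 1. Two first steps.** *Let Assumptions 1, 2 and 4 hold.*

1. ***Constant loadings.*** *Assume that the loadings are constant and that the quadratic covariations over the formation period satisfy $\|[F,F]^{-1}\|=O_p(1)$ and $\|[e,e]\|=O_p(N^{1/3})$. Let $\hat\Lambda$ be $\sqrt N$ times the $K$ leading eigenvectors of the realized covariance matrix of that period. Let $D$ be a populated cube whose side is at least half the supremum over populated cubes. Then, after a slight enlargement of $B$, Assumption 3 holds with $\gamma=\frac12$. More precisely,*
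$$A=O_p(M^{-1}+N^{-4/3}),\qquad\frac1N\sum_{i=1}^N\|\hat\Lambda_i-\Lambda_i\|^2=O_p(M^{-1}+N^{-4/3}).$$
2. ***Stochastic loadings.*** *Assume $c_t\succeq I_K/C$ and $\frac1N\sum_iE\|\Lambda_i(t)-\Lambda_i(s)\|^2\le C|t-s|$. Assume that the factors are normalized by $\frac1N\sum_i\omega_i\Lambda_i(t)^\top=I_K$ for known bounded vectors $\omega_i$. Let $\hat\Lambda_{j,i}$ be the coefficient in a regression of the last $\lceil\sqrt M\rceil$ increments of $X_i$ up to $t_{j-1}$ on those of $G=\frac1N\sum_i\omega_iX_i$. Let $D\subset B_0$ be a known cube with side at least $1/C$. Then Assumption 3 holds with $\gamma=\frac14$.*

Part 1 uses the principal component estimator of Pelger (2015); see also Aït-Sahalia and Xiu (2017). If its condition on $[F,F]$ holds only on an $\mathcal F_0$-measurable event, then part 1 and Theorems 1 to 3 hold on that event, with the same proofs.

### 4.3 Consistency

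**Theorem 1. Estimation of the cumulant function.** *Let Assumptions 1 to 3 hold. Then, uniformly in $t\in\{t_1,\dots,t_M\}$,*
$$\max_{\lambda\in\mathcal G}\big|\hat\ell_t(\lambda)-\lambda^\top F^Q_t+\Psi_t(\lambda)\big|=O_p^*(\delta^{-\gamma}),\qquad\sup_{\lambda\in D}\big\|\nabla^2\hat\Psi^{(k)}_t(\lambda)-\nabla^2\Psi_t(\lambda)\big\|=O_p^*(\delta^{-\gamma}).$$

**Theorem 2. Estimation of the risk-neutral jump measure.** *Let Assumptions 1 to 3 hold. For every continuous $f$ with compact support, $\int f\,d\hat\kappa-\int f\,d\kappa\xrightarrow{p}0$. In particular, if $f$ also vanishes near zero,*
$$\int\frac{f(z)}{\|z\|^2}\,\hat\kappa(dz)-\int_0^1\!\!\int f(z)\,\nu^Q_t(dz)\,dt\xrightarrow{p}0 .$$

Neither theorem restricts the relative growth of $N$ and $M$. If $c_t\succeq I_K/C$, the condition on $[F,F]$ in Proposition 1 is automatic. The risk-neutral jump measure is then recovered even on the event that the sample contains no jump. For a single pure jump factor with its own loadings, one jump in the formation period reveals the loadings, and Theorem 2 delivers the whole risk-neutral distribution of its jump sizes.

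## 5 Optimal Rates

### 5.1 Upper Bounds

Let $d_{BL}(\kappa,\kappa')$ be the supremum of $|\int f\,d(\kappa-\kappa')|$ over all 1-Lipschitz functions with $|f|\le1$.

An asset with loading $\lambda$ and no idiosyncratic risk has the price $S^\lambda_t=\exp(\lambda^\top F^Q_t-\Psi_t(\lambda))$. Fix an $\mathcal F_0$-measurable $\lambda_0\in B$ with $\lambda_0^\top\Sigma_1\lambda_0>0$, and let $q$ be the density with characteristic function
$$\varphi(u)=\exp\big(\Psi_1(\mathrm iu\lambda_0)-\mathrm iu\Psi_1(\lambda_0)\big).$$
Suppose that $c_t$ and $\nu^Q_t$ are $\mathcal F_0$-measurable for $t\in[0,1]$, as in any risk-neutral Lévy model. Then $q$ is the state-price density of $\log S_1^{\lambda_0}$ at time $0$. The $L^1$ error of an estimator of $q$ is then its largest pricing error over all European claims on $S^{\lambda_0}_1$ with payoff bounded by one. In general, $q$ is the state-price density of the Lévy model with the same integrated characteristics.

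Let $n$ be the smallest integer with $n!\ge\delta^\gamma$, and put $u_n=\sqrt n\log n$. Define $\hat\varphi$ like $\varphi$, using $\hat\Psi^{(n)}_1$ and an estimate $\hat\lambda_0$, and set
$$\hat q(x)=\mathbb 1\{|x|\le u_n^2\}\,\frac1{2\pi}\int_{-u_n}^{u_n}\mathrm e^{-\mathrm iux}\hat\varphi(u)\,du .$$

**Theorem 3. Rates for bounded jumps.** *Let Assumptions 1 to 3 hold. Assume that every $\nu_t$ is supported in a known ball of fixed radius, and restrict $\hat\kappa$ to that ball. Then for every $\epsilon>0$:*

1. ***Cumulants.*** *For each fixed multi-index $\alpha$, $\ \partial^\alpha\hat\Psi_1^{(n)}(0)-\partial^\alpha\Psi_1(0)=O_p(\delta^{-\gamma+\epsilon})$.*
2. ***Jump measure.*** *$d_{BL}(\hat\kappa,\kappa)=O_p(\log\log\delta/\log\delta)$.*
3. ***Density.*** *If $\lambda_0^\top\Sigma_1\lambda_0\ge1/C$ and $\hat\lambda_0-\lambda_0=O_p^*(\delta^{-\gamma})$, then $\|\hat q-q\|_{L^1}=O_p(\delta^{-\gamma/2+\epsilon})$.*

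With principal components we have $\gamma=\frac12$. We can then take $\lambda_0$ and $\hat\lambda_0$ to be the cross-sectional means of the true and estimated loadings, which makes $q$ independent of the coordinates. Although the jump measure is learned only at a logarithmic rate, option prices are learned at rate $\delta^{-1/4+\epsilon}$. The reason is that the diffusive part damps the frequencies that are hardest to extrapolate.

### 5.2 Lower Bounds

Consider the following class $\mathcal M_N$. There is one factor, and $\Lambda_i=\frac12+(i-\frac12)/N$. The processes $F^c,e_1,\dots,e_N$ are independent standard Brownian motions. Let $\nu_0$ be the arcsine law $dz/(\pi\sqrt{1-z^2})$ on $[-1,1]$. The physical jump measure is $\nu\in\{\nu_0,2\nu_0\}$, and $\nu^Q=Y\nu$ for a deterministic function $Y$ with values in $[\frac12,2]$. Prices start at one, and
$$b_i=-\tfrac12\Lambda_i^2-\tfrac12-\int(\mathrm e^{\Lambda_iz}-1)\,\nu^Q(dz).$$
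These models satisfy Assumptions 1, 2 and 4 with $L=(Y-1)*(\mu-\nu)$. They also satisfy the conditions of Proposition 1.1 and Theorem 3 with $\lambda_0=1$, with common constants.

**Theorem 4. Minimax lower bounds.** *Suppose that the loadings and the entire paths of $F$ and $X$ on $[-1,1]$ are observed.*

1. *There is $c>0$ with the following property. Let $\epsilon>0$, $\lambda\in[0,\frac32]$ and $N$ be large. For arbitrary estimators $\tilde\psi$, $\tilde\kappa$ and $\tilde q$, each of the events*
$$|\tilde\psi-\Psi_1''(\lambda)|\ge cN^{-1/2},\qquad d_{BL}(\tilde\kappa,\kappa)\ge c\,\frac{\log\log N}{\log N},\qquad\|\tilde q-q\|_{L^1}\ge N^{-1/4-\epsilon}$$
*has probability at least $\frac13$ under some model in $\mathcal M_N$.*
2. *No estimator of the physical intensity $\nu([-1,1])$ is consistent on $\mathcal M_N$, even if $\nu^Q$ is known.*

The upper bounds hold along every sequence of models, and hence uniformly on $\mathcal M_N$. For constant loadings and $N=O(M)$, the rate for the jump measure is therefore exact, and the exponents $\frac12$ and $\frac14$ are optimal. Part 2 is the classical obstacle on a fixed horizon. A large cross-section removes it under $Q$ but not under $P$.

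## 6 Asymptotic Distribution

We work in the setting of Proposition 1.1. There $\hat r_j(\lambda)=\sum_iw_i(\lambda)r_{j,i}$, with weights that do not depend on $j$. Fix $\mathcal F_0$-measurable $\lambda$ and $h$ with $\lambda\pm h\in D$ and $\|h\|\ge1/C$. The target is the second difference
$$\theta=\Psi_1(\lambda+h)+\Psi_1(\lambda-h)-2\Psi_1(\lambda).$$
Put $W=w(\lambda+h)+w(\lambda-h)-2w(\lambda)$ and
$$\zeta_j=\log\frac{(1+\hat r_j(\lambda))^2}{(1+\hat r_j(\lambda+h))(1+\hat r_j(\lambda-h))},\qquad\hat\theta=\sum_{j=1}^M\zeta_j,\qquad\hat\sigma^2=\sum_{j=1}^M\zeta_j^2 .$$

**Assumption 5. Stable idiosyncratic variance.** *The filtered space and the sequence $e_1,e_2,\dots$ do not depend on $N$ and $M$. At most $N^{1/3}$ of $e_1,\dots,e_N$ jump at any one time. There are $\mathcal F_0$-measurable $\sigma_N\ge\|W\|/C$ and a process $\Phi$ with $\Phi_1>0$ such that*
$$\sigma_N^{-2}\,W^\top\big(\langle\varepsilon,\varepsilon\rangle_t-\langle\varepsilon,\varepsilon\rangle_0\big)W\xrightarrow{p}\Phi_t,\qquad t\in[0,1].$$

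The last condition holds, for example, if $d\langle\varepsilon,\varepsilon\rangle_t/dt$ is a positive scalar process times a constant matrix with eigenvalues in $[1/C,C]$.

**Theorem 5. Feasible central limit theorem.** *Assume the conditions of Proposition 1.1, Assumption 5, and $M\ge N^{1+\epsilon}$ for some $\epsilon>0$. Then*
$$\frac{\hat\theta-\theta}{\hat\sigma}=Z_N+\beta_N,\qquad Z_N\xrightarrow{D}N(0,1),\qquad|\beta_N|\le\bar s+o_p(1).$$
*If idiosyncratic risk is not priced, that is $\langle L,\varepsilon_i\rangle=0$ for all $i$, then $\beta_N=0$.*

The factors cancel from $\zeta_j$, jumps included. The realized variance $\hat\sigma^2$ therefore measures only the estimation error, and the residual covariance matrix does not have to be estimated.

## 7 Differences to Option-Based Methods

Option prices reflect the entire risk-neutral law up to maturity. We recover the risk-neutral characteristics along the realized path. Under stochastic volatility this gives the risk-neutral jump measure during the sample, but not the risk-neutral dynamics of future volatility.

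The payoff of an option is fixed by contract, whereas the response of a stock to a large jump comes from the model. We need log-prices to be linear in the factors for all jump sizes, including unobserved ones. If simple returns were linear in the factors instead, the jump compensation would be linear in the loadings and would not reveal the distribution of jump sizes. A factor that does not move at all in the formation period is also outside our results.

Finally, we assume synchronous prices without microstructure noise. The results are asymptotic, and the degree $k$ and the cell sizes are chosen to keep the proofs short. We do not claim that the polynomial rates are optimal for stochastic loadings or for $M$ much smaller than $N$.

## 8 Conclusion

In an arbitrage-free approximate factor model for log-prices with dispersed loadings, a large cross-section of stocks acts as a family of power claims on the factors. Their realized returns over a fixed horizon identify the risk-neutral jump measure, although the physical one remains unidentified. For constant loadings, bounded jumps and $N=O(M)$, we have found the optimal rates for this measure and for the associated state-price density. A natural next step is to compare these estimates with option-implied ones, which would test whether stock and option markets price jump risk alike.

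## A Structure of Appendix

Appendix B collects intermediate results. Appendix C proves Theorems 1 and 2, Appendix D Proposition 1, Appendix E Theorems 3 and 4, and Appendix F Theorem 5.

The constant $C$ may change between occurrences, and $\delta$ is large. Under Assumption 3 we discard the $\mathcal F_0$-event on which $D\not\subset B$ or $D$ is too small. For $x\in\mathbb R^M$ define
$$|x|_*=\max_{l\le M}\Big|\sum_{j\le l}x_j\Big|+\|x\|\ \le\ 2\sum_j|x_j| .$$
For a process $U$, $|U|_*$ denotes this norm of $(\Delta_jU)_{1\le j\le M}$. We abbreviate Jacod and Shiryaev (2003) by JS.

## B Some Intermediate Results

**Lemma B.1. Martingale bounds.**

1. *For a locally square integrable martingale $U$ and $s<s'$,*
$$E\sup_{s\le t\le s'}|U^Q_t-U^Q_s|^2\le C\,E(\langle U\rangle_{s'}-\langle U\rangle_s).$$
*Hence $E|U^Q|_*^2\le C\,E(\langle U\rangle_1-\langle U\rangle_0)$.*
2. *If $d\langle U\rangle\le\sigma^2dt$ and $d\langle U'\rangle\le\sigma'^2dt$, then $\Delta_jU\,\Delta_jU'-\Delta_j[U,U']$ are martingale differences with second moments at most $2\sigma^2\sigma'^2/M^2$.*

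*Proof.* For part 1, apply Doob's inequality to $U$ and the Kunita–Watanabe inequality to $\langle L,U\rangle$. For part 2, integration by parts writes the difference as
$$\int_{I_j}(U_{t-}-U_{t_{j-1}})\,dU'_t+\int_{I_j}(U'_{t-}-U'_{t_{j-1}})\,dU_t ,$$
and the Itô isometry gives the bound. □

Define the martingales
$$V_i=\int\Lambda_i^\top dF^c+(\mathrm e^{\Lambda_i^\top z}-1)*(\mu-\nu),\qquad V^\lambda=\lambda^\top F^c+(\mathrm e^{\lambda^\top z}-1)*(\mu-\nu),$$
where $V^\lambda$ starts from zero at time $0$. Put $v(\lambda)=(\lambda,\ z\mapsto\mathrm e^{\lambda^\top z}-1)$ and $\|(x,f)\|_t^2=x^\top c_tx+\int f^2d\nu_t$. Then $d\langle V^\lambda\rangle=\|v(\lambda)\|_t^2dt$, and likewise for linear combinations of the $V_i$ and $V^\lambda$. Since
$$|\mathrm e^{\lambda^\top z}-\mathrm e^{\lambda'^\top z}|\le\|\lambda-\lambda'\|\,\|z\|\,(\mathrm e^{\lambda^\top z}+\mathrm e^{\lambda'^\top z}),$$
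Assumption 1 gives
$$\|v(\lambda)-v(\lambda')\|_t\le C\|\lambda-\lambda'\|,\qquad\|v(\lambda)\|_t\le C,\qquad\lambda,\lambda'\in B.\tag{2}$$

**Lemma B.2. Consequences of no arbitrage.** *Under Assumptions 1 and 2, for $\lambda\in B$:*

1. $\int\|z\|^2\mathrm e^{\lambda^\top z+a\|z\|/4}\,\nu^Q_t(dz)\le C$.
2. $dS_i/S_{i-}=dV_i^Q+d\varepsilon_i^Q$, *and* $|b_i|\le C$.
3. $S^\lambda=\mathcal E\big((V^\lambda)^Q\big)$.

*Proof.* By Gronwall's inequality $\mathcal E(L)$ is a square integrable martingale, so $Q$ is well defined. Girsanov's theorem (JS, Section III.3) gives $\nu^Q_t=Y_t\nu_t$. Here $Y-1$ is the conditional expectation of $\Delta L$ given the predictable $\sigma$-field and the jump of $F$. Thus $\langle L,f*(\mu-\nu)\rangle=f(Y-1)*\nu$, and Jensen's inequality gives $\int(Y_t-1)^2d\nu_t\le\bar s^2$.

The integral in part 1 is therefore at most
$$\int\|z\|^2\mathrm e^{\lambda^\top z+a\|z\|/4}\,d\nu_t+\bar s\Big(\int\|z\|^4\mathrm e^{2\lambda^\top z+a\|z\|/2}\,d\nu_t\Big)^{1/2}\le C .$$

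For part 2, let $R_i=\int dS_i/S_{i-}$. By Itô's formula,
$$dX_i=dR_i-\tfrac12d\langle X_i^c\rangle-(\mathrm e^{\Delta X_i}-1-\Delta X_i).$$
The processes $F$ and $e_i$ have no common jumps. Hence $R_i-V_i^Q-\varepsilon_i^Q$ has no jumps and no continuous martingale part. It is a $Q$-local martingale, so it is constant. Comparing the drifts in the last display and using (2) gives $|b_i|\le C$.

For part 3, note that $(V^\lambda)^Q=\lambda^\top F^Q+\chi_\lambda*\mu-\chi_\lambda*\nu^Q$. The logarithm of its stochastic exponential is $(V^\lambda)^Q-\frac12\lambda^\top\Sigma\lambda-\chi_\lambda*\mu=\lambda^\top F^Q-\Psi(\lambda)$. □

**Lemma B.3. Polynomials.** *Let $D\subset\{\|\lambda\|\le C\}$ be a cube with side at least $1/C$. Let $p$ have degree at most $n$, where $1\le n\le k$.*

1. $\sup_D|p|\le2\max_{\mathcal G}|p|$ *and* $\sup_D\|\nabla^2p\|\le Ck^4\sup_D|p|$.
2. *The absolute values of the coefficients of $p$ sum to at most $C^n\sup_D|p|$.*
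3. *If $\hat p$ is the least squares fit of degree at most $n$ to a function $f$ on $\mathcal G$, then $\sup_D|\hat p-p|\le k^C\max_{\mathcal G}|f-p|$.*
4. *If $D$ is populated at $j$ and $\lambda\in D$, then $\hat r_j(\lambda)=\sum_iw_ir_{j,i}$ with $\mathcal F_{t_{j-1}}$-measurable weights that vanish unless $\hat\Lambda_{j,i}\in D$. They satisfy*
$$\sum_iw_i\,p(\hat\Lambda_{j,i})=p(\lambda),\qquad\|w\|^2+\max_i|w_i|\le k^C/N .$$

*Proof.* Let $s$ be the side of $D$. Markov's inequality for polynomials bounds each first partial derivative by $(2k^2/s)\sup_D|p|$. Applying it twice bounds the Hessian. It also shows that $p$ varies by at most $(2K/k)\sup_D|p|$ on a cell. So $|p|\ge\frac12\sup_D|p|$ on an entire cell, which proves part 1.

For part 2, expand $p$ in the tensor Chebyshev basis of $D$. There are at most $(n+1)^K$ terms, with coefficients bounded by $2^K\sup_D|p|$. By the recursion $T_{l+1}=2xT_l-T_{l-1}$, the monomial coefficients of each basis element sum in absolute value to at most $C^n$.

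Part 3 follows from part 1, because $\hat p-p$ is an orthogonal projection of $f-p$ in $\ell^2(\mathcal G)$.

In part 4, the cell found above gives
$$\sup_Dp^2\le\frac{4k^{3K+1}}N\sum_{i:\,\hat\Lambda_{j,i}\in D}p(\hat\Lambda_{j,i})^2 .$$
So the regression has full rank and reproduces polynomials. Its nonzero weights have the form $w_i=p_\lambda(\hat\Lambda_{j,i})$ for a polynomial $p_\lambda$ of degree at most $k$. Hence
$$\|w\|^2=p_\lambda(\lambda)\le\sup_D|p_\lambda|\le(4k^{3K+1}/N)^{1/2}\|w\| ,$$
which bounds both $\|w\|^2$ and $\max_i|w_i|$ by $4k^{3K+1}/N$. □

**Lemma B.4. Polynomial approximation.** *There are polynomials $v_k(\lambda)$ and $\Pi_t(\lambda)$ in $\lambda$ of degree at most $k$ such that, for $\lambda\in B$ and $t\in[0,1]$,*
$$\|v(\lambda)-v_k(\lambda)\|_t+|\Psi_t(\lambda)-\Pi_t(\lambda)|+\|\nabla^2\Psi_t(\lambda)-\nabla^2\Pi_t(\lambda)\|\le\delta^{-1}.$$

*Proof.* On $\{\|z\|\le k/C_0\}$, replace $\mathrm e^{\lambda^\top z}-1$ and $\chi_\lambda(z)$ by their Taylor polynomials of degree $k$. On the complement, replace them by zero. For $C_0$ large, the bound $k!\ge(k/\mathrm e)^k$ shows that on the first set the Taylor remainder is at most $C2^{-k}\min(\|z\|,\|z\|^2)$ and its Hessian at most $C2^{-k}\|z\|^2$. The complement contributes at most $C\mathrm e^{-ak/(4C_0)}$, by Assumption 1.2 and Lemma B.2.1. Since $k\ge\log^2\delta$, the total is eventually below $\delta^{-1}$. □

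## C Estimation of the Cumulant Function and the Jump Measure

For $\lambda\in D$ let $y_j=S^\lambda_{t_j}/S^\lambda_{t_{j-1}}-1$ and $d_j=\hat r_j(\lambda)-y_j$. For $t\in I_j$ let $w(t)$ be the weights of Lemma B.3, with $w(t)=0$ if $D$ is not populated at $j$.

**Lemma C.1. Replication of power claims.** *Let Assumptions 1 to 3 hold and let $A=O_p(\rho^2)$. Then $d_j=\Delta_jU_0^Q+\Delta_jU_1^Q$, where $U_0=\int w^\top d\varepsilon$ satisfies $d\langle U_0\rangle\le k^CN^{-1}dt$, and*
$$|U_0^Q|_*=O_p^*(N^{-1/2}),\qquad|U_1^Q|_*=O_p^*(\rho+M^{-1/2}+\delta^{-1}).$$
*The bounds are uniform over any $k^C$ points $\lambda\in D$ that are $\mathcal F_0$-measurable.*

*Proof.* For $t\in I_j$ put $\xi_i(t)=S_i(t-)/S_i(t_{j-1})$, and define $\xi^\lambda$ in the same way from $S^\lambda$. By Lemma B.2,
$$r_{j,i}=\int_{I_j}\xi_i\,d(V_i+\varepsilon_i)^Q,\qquad y_j=\int_{I_j}\xi^\lambda\,d(V^\lambda)^Q .$$
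The decomposition therefore holds with $U_1=U'+U''$, where
$$U'=\sum_i\int w_i\,dV_i-V^\lambda,\qquad U''=\sum_i\int w_i(\xi_i-1)\,d(V_i+\varepsilon_i)-\int(\xi^\lambda-1)\,dV^\lambda ,$$
and all integrals start at time $0$.

**Step 1: Idiosyncratic risk.** Assumption 1.3 and Lemma B.3.4 give $d\langle U_0\rangle\le C\|w\|^2dt\le k^CN^{-1}dt$.

**Step 2: Discrete rebalancing.** Lemma B.1.1, localization and Gronwall's inequality give $E(\xi_i(t)-1)^2\le C/M$, and the same bound for $\xi^\lambda$. By (2) and the Cauchy–Schwarz inequality,
$$\frac{d\langle U''\rangle}{dt}\le C\|w\|^2\sum_i(\xi_i-1)^2+C(\xi^\lambda-1)^2 .$$
Hence $E\langle U''\rangle_1\le k^C/M$.

**Step 3: Systematic risk.** We have $d\langle U'\rangle/dt=\|\sum_iw_iv(\Lambda_i(t))-v(\lambda)\|_t^2$. If $D$ is not populated at $j$, this is at most $C$ on $I_j$. Otherwise the weights reproduce $v_k$, and (2) and Lemma B.4 give
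$$\Big\|\sum_iw_iv(\Lambda_i(t))-v(\lambda)\Big\|_t\le C\sum_i|w_i|\,\|\hat\Lambda_{j,i}-\Lambda_i(t)\|+\Big(1+\sum_i|w_i|\Big)\delta^{-1}.$$
The errors $\|\hat\Lambda_{j,i}-\Lambda_i(t)\|$ are bounded whenever $w_i\ne0$. The Cauchy–Schwarz inequality now yields $\langle U'\rangle_t\le k^C(A_t+\delta^{-2})$, where $A_t$ is the integral defining $A$ taken up to time $t$.

**Step 4: Conclusion.** Stop $U'$ when the continuous process $A_t$ reaches $C_1\rho^2$. For large $C_1$ this changes nothing outside an event of arbitrarily small probability. Apply Lemma B.1.1 and add the second moments over the $k^C$ points. □

**Proof of Theorem 1.** We have $\log(1+y_j)=\lambda^\top\Delta_jF^Q-\Delta_j\Psi(\lambda)=\lambda^\top\Delta_jF+O(1/M)$. Put $g_j=y_j/(1+y_j)$. Since $\sum_j\|\Delta_jF\|^2=O_p(1)$, both $\max_j|\log(1+y_j)|$ and $\|g\|$ are $O_p(1)$, uniformly in $\lambda\in D$. Lemma C.1 gives $|d|_*=O_p^*(\delta^{-\gamma})$ uniformly on $\mathcal G$. With probability tending to one all logarithms in Step 2 are therefore defined, and
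$$\log(1+\hat r_j(\lambda))-\log(1+y_j)=\log\Big(1+\frac{d_j}{1+y_j}\Big)=d_j-d_jg_j+O_p(1)\,d_j^2\tag{3}$$
uniformly in $j$ and $\lambda\in\mathcal G$. The partial sums of the right side are bounded by $|d|_*+\|d\|\,\|g\|+O_p(1)\|d\|^2=O_p^*(\delta^{-\gamma})$. This proves the first statement.

For the second, apply Lemma B.3.3 to $f=-\hat\ell_t$ and $p(\lambda)=\Pi_t(\lambda)-\lambda^\top F^Q_t$. Then use the Hessian bounds in Lemmas B.3.1 and B.4. □

**Proof of Theorem 2.** The true measure $\kappa$ is a candidate in Step 4. By (1) and Theorem 1,
$$\sup_{\lambda\in D}\Big|\int\mathrm e^{\lambda^\top z}\,d(\hat\kappa-\kappa)\Big|=O_p^*(\delta^{-\gamma}),\tag{4}$$
and the transform of $\kappa$ is at most $C$ on $D$ by Lemma B.2.1. It therefore suffices to prove a deterministic statement. Let $D_l$ be cubes with side at least $1/C$ in a fixed bounded set. Let $\kappa_l,\kappa_l'$ be nonnegative measures whose Laplace transforms are bounded by $C$ on $D_l$ and differ there by $o(1)$. We claim that $\int f\,d(\kappa_l-\kappa'_l)\to0$.

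Every subsequence has a further subsequence along which all $D_l$ contain a fixed ball with center $\lambda_*$. The measures $\mathrm e^{\lambda_*^\top z}\kappa_l$ and $\mathrm e^{\lambda_*^\top z}\kappa_l'$ then have uniformly bounded exponential moments of some positive order. Along a further subsequence they converge weakly, and their Laplace transforms converge near zero. The two limits have the same transform near zero, so they coincide. Integrating $f(z)\mathrm e^{-\lambda_*^\top z}$ proves the claim. □

## D Estimation of the Loadings

**Proof of Proposition 1.1.** Let $X,F,e,b$ denote the matrices of increments of the log-prices, factors, residuals and drift terms over the formation period. Thus $X=F\Lambda^\top+e+b$. Lemma B.2.2 gives $\|b\|\le C\sqrt{N/M}$. Applying Lemma B.1.2 entry by entry gives
$$\|F^\top F-[F,F]\|=O_p(M^{-1/2}),\qquad\|F^\top e\|=O_p(\sqrt{N/M}),\qquad\|e^\top e-[e,e]\|=O_p(N/\sqrt M).$$
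With $\rho=M^{-1/2}+N^{-2/3}$, it follows that
$$N^{-1}\|X^\top X-\Lambda F^\top F\Lambda^\top\|=O_p(\rho).$$
Assumption 4 implies $\Lambda^\top\Lambda/N\succeq I_K/C$. The rank $K$ matrix $\Lambda F^\top F\Lambda^\top/N$ thus has a $K$th eigenvalue bounded away from zero in probability. By the Davis–Kahan theorem, $\|\hat\Lambda-\Lambda H\|=O_p(\sqrt N\rho)$ for $H=(\Lambda^\top\Lambda)^{-1}\Lambda^\top\hat\Lambda$. As $H^\top(\Lambda^\top\Lambda/N)H\xrightarrow{p}I_K$, we have $\|H\|+\|H^{-1}\|\le C$ with probability tending to one. Set $H=I_K$ otherwise and change coordinates. This gives the mean square bound.

Call an estimate accurate if its error is at most $k^{-4}$. The number of inaccurate estimates is $O_p(N\rho^2k^8)=o_p(Nk^{-3K-1})$. The image of $B_0$ contains a cube with side at least $1/C$. By Assumption 4, the concentric half-size copy of each of its cells contains at least $Nk^{-3K}/C$ true loadings. Their accurate estimates lie in the cell, so this cube is populated with probability tending to one. Hence $D$ exists, has side at least $1/C$, and $A=O_p(\rho^2)$.

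Every cell of $D$ contains an accurate estimate. So $D$ is bounded and lies within distance $Ck^{-3}$ of $B$. Replacing $B$ by its $a/4$-neighborhood and $a$ by $a/2$ preserves Assumption 1 and gives $D\subset B$. □

**Proof of Proposition 1.2.** Fix $j$, and put $m=\lceil\sqrt M\rceil$, $\tau=m/M$ and $s=t_{j-m-1}$. Let $X_i,G,F,e_i$ now denote the increments in the regression window, which starts at $s$. The normalization, Assumption 1.3 and $|b_i|\le C$ give
$$G=F+\bar e,\qquad X_i=G\Lambda_i(s)+e_i+u_i,$$
with
$$E\|\bar e\|^2\le C\tau/\delta,\qquad\frac1N\sum_iE\|u_i\|^2\le C(\tau^2+\tau/\delta).$$
By Lemma B.1.2, $E\|F^\top F-[F,F]\|^2+E\|F^\top e_i\|^2\le C\tau^2/m$, where $[F,F]\succeq\tau I_K/C$ is taken over the window. So $G^\top G\succeq\tau I_K/C$ outside an event of probability $C(m^{-1}+\delta^{-1})$. Outside that event,
$$\|\hat\Lambda_{j,i}-\Lambda_i(s)\|\le C\big(\tau^{-1/2}\|u_i\|+\tau^{-1}\|F^\top e_i\|+\tau^{-1}\|\bar e\|\,\|e_i\|\big).$$
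Averaged over $i$, the first two terms have second moments $O(\delta^{-1/2})$. The third has first moment $O(\delta^{-1/2})$, and $x^2\wedge1\le x$. Using the regularity of the loadings once more, we obtain for $t\in I_j$
$$E\,\frac1N\sum_i\big(\|\hat\Lambda_{j,i}-\Lambda_i(t)\|^2\wedge1\big)\le C\delta^{-1/2}.$$
If $D$ is not populated at $j$, Assumption 4 shows that for each $t\in I_j$ at least $Nk^{-3K}/C$ estimates are inaccurate. The indicator in $A$ is therefore at most $k^C$ times the other term, and $A=O_p^*(\delta^{-1/2})$. □

## E Optimal Rates

**Proof of Theorem 3.** Put $\eta=\delta^{-\gamma}$. Then $1/\eta\le n!\le n/\eta$ and $n\log n\sim\log(1/\eta)$. In particular $n\le k$ and $k^C\le2^n$ eventually, $C^n=\eta^{-o(1)}$, and $n\asymp\log\delta/\log\log\delta$.

**Step 1: Extrapolation.** Let $\Pi^{(n)}$ be the Taylor polynomial of $\Psi_1$ at zero of degree $n$. The jumps are bounded and $\kappa$ has mass at most $C$. So for complex $\lambda$ with $\|\lambda\|\le R$ and $1\le R\le n$,
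$$|\Psi_1(\lambda)-\Pi^{(n)}(\lambda)|\le C\sum_{l>n}\frac{(CR)^l}{l!}\le(C'R)^n\eta .$$
Apply Lemma B.3.3 to $f=-\hat\ell_1$ and $p(\lambda)=\Pi^{(n)}(\lambda)-\lambda^\top F_1^Q$, using Theorem 1. The fitted polynomial differs from $p$ by $O_p(C^n\eta)$ on $D$. By Lemma B.3.2, the coefficients of $\hat\Psi_1^{(n)}-\Pi^{(n)}$ sum in absolute value to $O_p(C^n\eta)$. This proves part 1, and also
$$\sup_{\lambda\in\mathbb C^K,\ \|\lambda\|\le R}|\hat\Psi^{(n)}_1(\lambda)-\Psi_1(\lambda)|=O_p\big((CR)^n\eta\big).\tag{5}$$

**Step 2: Jump measure.** The bound (4) still holds, and it implies that $\hat\kappa$ has mass $O_p(1)$. The Taylor polynomial of degree $n$ of $\lambda\mapsto\int\mathrm e^{\lambda^\top z}d(\hat\kappa-\kappa)$ is therefore $O_p(C^n\eta)$ on $D$. By Lemma B.3.2, so are its coefficients $\int z^\alpha d(\hat\kappa-\kappa)/\alpha!$. For $|\alpha|\le n/2$ we have $\alpha!\le\sqrt{n!}$, and hence
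$$\max_{|\alpha|\le n/2}\Big|\int z^\alpha\,d(\hat\kappa-\kappa)\Big|=O_p(C^n\eta^{1/2}).$$
Fix a cube containing both supports. By Jackson's theorem, a bounded 1-Lipschitz function is within $C/n$ of a polynomial of degree at most $n/2$ on this cube. By Lemma B.3.2, the coefficients of that polynomial sum in absolute value to at most $C^n$. Thus $d_{BL}(\hat\kappa,\kappa)=O_p(n^{-1}+C^n\eta^{1/2})=O_p(1/n)$.

**Step 3: Density.** Take $R=Cu_n$ in (5) and note that
$$(Cu_n)^n=n^{n/2}(C\log n)^n=\eta^{-1/2-o(1)}.$$
For real $y$ we have $\|\nabla\Psi_1(\mathrm iy)\|\le C\|y\|$. Replacing $\lambda_0$ by $\hat\lambda_0$ therefore changes the exponent of $\varphi$ by $O_p^*(\eta)$ on $[-u_n,u_n]$. The exponents of $\hat\varphi$ and $\varphi$ thus differ there by $O_p(\eta^{1/2-o(1)})$. Since $|\varphi(u)|\le\mathrm e^{-u^2/C}$, Fourier inversion gives
$$\sup_{|x|\le u_n^2}|\hat q(x)-q(x)|=O_p\big(\eta^{1/2-o(1)}+\mathrm e^{-u_n^2/C}\big).$$
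Bounded jumps imply $\int\mathrm e^{|x|}q(x)dx\le C$, so $q$ has mass at most $C\mathrm e^{-u_n^2}$ outside $[-u_n^2,u_n^2]$. Part 3 follows, because $u_n^2=\eta^{-o(1)}$ and $u_n^2/\log(1/\eta)\to\infty$. □

**Proof of Theorem 4.** Take $\nu=\nu_0$ and compare a function $Y$ with the constant $1$. The law of $F$ is the same in both models. Given $F$, the processes $X_i-\Lambda_iF$ are independent Brownian motions with drift on an interval of length two. The Kullback–Leibler divergence is therefore
$$\mathrm{KL}=\sum_{i=1}^N\Big(\int(\mathrm e^{\Lambda_iz}-1)(Y(z)-1)\,\nu_0(dz)\Big)^2 .$$
If $\mathrm{KL}\le\frac29$, the total variation distance is at most $\frac13$ by Pinsker's inequality. Any estimator then misses by at least half the distance between the two targets, with probability at least $\frac13$ under one of the two models.

**Step 1: Cumulant function.** Take $Y=1+c_1N^{-1/2}$ with $c_1$ small. Then $\mathrm{KL}\le Cc_1^2$, and $\Psi_1''(\lambda)$ changes by $c_1N^{-1/2}\int z^2\mathrm e^{\lambda z}d\nu_0\ge c_1N^{-1/2}/2$.

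**Step 2: An oscillating perturbation.** Let $m$ be the smallest even integer with $m!\ge\sqrt N$, so that $m\log m\sim\frac12\log N$. Take $Y=1+\frac12T_m$, where $T_m$ is the Chebyshev polynomial. The substitution $z=\cos x$ shows that $T_m$ is orthogonal to $1$ and $z$ under $\nu_0$, and gives the modified Bessel function
$$\int\mathrm e^{\lambda z}T_m(z)\,\nu_0(dz)=\mathcal I_m(\lambda)=\sum_{l\ge0}\frac{(\lambda/2)^{m+2l}}{l!\,(m+l)!}.$$
The two cumulant functions differ by $\frac12\mathcal I_m$. Since $\mathcal I_m(\Lambda_i)\le2(3/4)^m/m!$, we get $\mathrm{KL}\le(3/4)^{2m}\to0$.

**Step 3: Jump measure.** The function $f(z)=(1-z^2)T_m(z)/(2m)$, extended by zero outside $[-1,1]$, is bounded by one. It is 1-Lipschitz because $|T_m'(z)|\le m/\sqrt{1-z^2}$. For $m\ge4$, its integrals against the two measures $\kappa$ differ by
$$\frac1{4m}\cdot\frac1\pi\int_0^\pi\sin^2x\,\cos^2x\,\cos^2(mx)\,dx=\frac1{64m}\asymp\frac{\log\log N}{\log N}.$$

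**Step 4: Density.** The $L^1$ distance between two densities is at least the difference between the moduli of their characteristic functions at any point. Take the point $u=\sqrt m$. For $Y=1$ we have $|\varphi(u)|\ge\mathrm e^{-m/2-2}$. As $m$ is even, $\mathcal I_m(\mathrm iu)$ is real, and the perturbation multiplies $|\varphi(u)|$ by $\exp(\mathcal I_m(\mathrm iu)/2)$. The series for $\mathcal I_m(\mathrm iu)$ alternates, and successive terms shrink by a factor of at least four. So $|\mathcal I_m(\mathrm iu)|$ lies between $\frac34$ and $1$ times $(\sqrt m/2)^m/m!$. The distance between the densities is therefore at least
$$C^{-m}\,\frac{m^{m/2}}{m!}=N^{-1/4-o(1)}.$$

**Step 5: Physical intensity.** The models $(\nu,Y)=(\nu_0,1)$ and $(2\nu_0,\frac12)$ have the same $\nu^Q$. As $\nu_0$ has mean zero, the observations are the same function of the Brownian motions and the jumps in both models. The two Poisson laws of the jumps are equivalent and do not depend on $N$. Hence no sequence of tests separates the models. □

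## F Asymptotic Distribution

We use the following case of JS, Theorem IX.7.3. Let $\bar U^N$ be square integrable martingales on a fixed filtered space that start at zero and whose jumps are bounded by constants tending to zero. Suppose $\langle\bar U^N\rangle_t\xrightarrow{p}\Phi_t$ with $\Phi$ continuous, and $\langle\bar U^N,O\rangle_t\xrightarrow{p}0$ for every bounded martingale $O$. Then $\bar U_1^N$ converges stably in law to $N(0,\Phi_1)$.

**Proof of Theorem 5.** Put $\rho=M^{-1/2}+N^{-2/3}$, so that $O_p^*(\rho)=o_p(N^{-1/2})$.

**Step 1: Linearization.** Use (3) at each of the points $\lambda$ and $\lambda\pm h$. By Lemma C.1, the sequences $\Delta_jU_1^Q$, $d_j^2$ and $(d_j-\Delta_jU_0)g_j$ are $O_p^*(\rho)$ in the norm $|\cdot|_*$. It remains to bound $g_j\Delta_jU_0$.

Let $\phi$ be smooth, compactly supported and equal to $1-\mathrm e^{-x}$ on a large interval. With probability arbitrarily close to one, $g_j=\phi(\lambda^\top\Delta_jF)+O(1/M)$ for all $j$. Itô's formula on each $I_j$ gives $\phi(\lambda^\top\Delta_jF)=\Delta_j\Gamma+O(1/M)$, where $\Gamma$ is a stochastic integral with respect to $F^c$ and $\mu-\nu$. It satisfies $d\langle\Gamma\rangle\le C\,dt$ and $[\Gamma,U_0]=0$. By Lemma B.1.2 and Doob's inequality, $g_j\Delta_jU_0$ is $O_p^*((NM)^{-1/2})$ in $|\cdot|_*$.

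The terms linear in $F^Q$ cancel in the second difference. Therefore
$$\zeta_j=\theta_j-W^\top\Delta_j\varepsilon^Q+\varrho_j,\qquad\sum_j\theta_j=\theta,\qquad|\theta_j|\le C/M,\qquad|\varrho|_*=o_p(N^{-1/2}).\tag{6}$$

**Step 2: Variance.** The weights reproduce quadratic polynomials, so $\sum_iW_i\|\hat\Lambda_i\|^2=2\|h\|^2$. This gives $\sigma_N\ge N^{-1/2}/C$. By Lemma B.3.4, $\max_i|W_i|/\sigma_N\le k^CN^{-1/2}$. The martingale $\bar U_t=W^\top(\varepsilon_t-\varepsilon_0)/\sigma_N$ thus satisfies $d\langle\bar U\rangle\le C\,dt$ and $|\Delta\bar U|\le k^CN^{-1/6}$. It follows that $\Phi$ is continuous and $[\bar U]_1-\langle\bar U\rangle_1\xrightarrow{p}0$. By (6) and Lemma B.1.2, $\hat\sigma^2/\sigma_N^2\xrightarrow{p}\Phi_1$.

**Step 3: Stable convergence.** Let $O$ be a bounded martingale and $o_i=d\langle\varepsilon_i,O\rangle/dt$. For bounded predictable $x$ with finitely many nonzero coordinates, Assumption 1.3 gives
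$$E\int_0^1x^\top o\,dt\le C\Big(E\int_0^1\|x\|^2dt\Big)^{1/2}.$$
Hence $E\int_0^1\sum_{i\ge1}o_i^2\,dt<\infty$. For every $l$,
$$|\langle\bar U,O\rangle_t|\le k^CN^{-1/2}\int_0^1\sum_{i\le l}|o_i|\,ds+C\int_0^1\Big(\sum_{i>l}o_i^2\Big)^{1/2}ds .$$
Letting first $N$ and then $l$ tend to infinity shows $\langle\bar U,O\rangle_t\xrightarrow{p}0$. So $\bar U_1$ converges stably to $N(0,\Phi_1)$.

Summing (6) gives
$$\frac{\hat\theta-\theta}{\hat\sigma}=-\frac{\sigma_N}{\hat\sigma}\bar U_1+o_p(1)+\beta_N,\qquad\beta_N=\frac{\sigma_N}{\hat\sigma}\langle L,\bar U\rangle_1 .$$
The Kunita–Watanabe inequality gives $|\langle L,\bar U\rangle_1|\le\bar s\langle\bar U\rangle_1^{1/2}$, which completes the proof. □
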